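# Dropout as a Low-Precision Regularizer for Logistic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

With the squared loss, dropout on the columns of a matrix factorization reduces to squared nuclear norm regularization. Binary data are usually fitted with the logistic loss, where this reduction is unavailable. We characterize the logistic case for arbitrary data and factors of arbitrary size. Up to a constant factor in the objective and a polynomial change of the regularization parameter, dropout is equivalent to a deterministic factorization whose inner products must withstand rounding to low relative precision. We then prove that this regularizer behaves neither like the rank nor like the nuclear norm. For the signs of a random $n\times n$ matrix of rank $\rho$, the optimal loss with a budget of $N$ retained columns is $\sqrt{\rho/N}$ up to a logarithmic factor, for $\rho\le N\le\min\{e^{c\sqrt\rho},n^c\}$. Conversely, there are weighted sign matrices that dropout fits with $n^{o(1)}$ retained columns, but on which no matrix of nuclear norm $o(n^{41/40})$ asymptotically improves on the zero matrix.

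## 1 INTRODUCTION

Links in a network, preferences of users and labels of examples can all be stored in a sign matrix $Y\in\{\pm1\}^{m\times n}$. Matrix factorization (MF) models such data by scores $A=UV^\top$, with $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, chosen to reduce

$$\mathcal L(A)=\sum_{i,j}P_{ij}\,\ell(Y_{ij}A_{ij}),\qquad \ell(t)=\log(1+e^{-t}).\tag{1}$$

Here $P$ is a probability distribution on the entries. It may be uniform, or supported on an observed sample.

Dropout [24] regularizes this model by retaining each column with probability $\theta$. Cavazza et al. [9] let the size $d$ vary and set $\theta(d)=p/(d-(d-1)p)$. In terms of $N=p/(1-p)$, their rule is

$$\theta(d)=\frac{N}{N+d}.\tag{2}$$

The expected number of retained columns is below $N$ and tends to $N$ as $d$ grows. We call $N$ the *budget* and take it to be a positive integer. With the squared loss, the resulting problem is matrix approximation with the penalty $\|A\|_\star^2/N$ [9, 18]. This is why dropout is regarded as a low-rank regularizer.

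That argument needs a quadratic loss. However, the link prediction model of Zhai and Zhang [28], one of the motivations of [9], uses the loss (1). The corresponding problem is

$$\mathcal D_N^*=\inf_{d,U,V}\mathcal D_N(U,V),\qquad \mathcal D_N(U,V)=\mathbb E_{\mathbf r}\,\mathcal L\Big(\tfrac1{\theta(d)}U\,\mathrm{diag}(\mathbf r)V^\top\Big),\tag{3}$$

where $\mathbf r$ has independent $\mathrm{Bernoulli}(\theta(d))$ entries. We ask which matrices (3) can fit, and whether the answer is still governed by the rank or the nuclear norm.

We obtain three results.

1. Problem (3) is polynomially equivalent to a deterministic problem in which an adversary changes each product $U_{ik}V_{jk}$ by a small relative amount. The equivalence holds for every $Y$ and $P$, with no dependence on $m$ or $n$.

2. For the signs of a random matrix of rank $\rho$, we determine $\mathcal D_N^*$ up to a factor $O(\log N)$. It decays only as $\sqrt{\rho/N}$, even for budgets exponential in $\sqrt\rho$. Without dropout, $\rho$ columns give arbitrarily small loss.

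3. We construct $n\times n$ sign matrices that dropout fits with budget $2^{O(\sqrt{\log n})}$, although every accurate score matrix has nuclear norm polynomially larger than the squared-loss theory allows.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 identify the regularizer, for fixed and variable size respectively. Sections 5 and 6 compare it with the rank and the nuclear norm, and Section 7 concludes. The proofs follow as Supplementary Material.

## 2 RELATED WORK

The squared-loss theory of [9] was completed for one hidden layer by Mianjy, Arora and Vidal [18]. It was extended to deep linear networks by Mianjy and Arora [17], to structured masks by Pal et al. [19], and to matrix completion by Arora et al. [2]. Each of these works relates dropout to the nuclear norm or a variant of it.

For the logistic loss, Wager et al. [27] study a quadratic approximation of dropout in linear models, and Zhai and Zhang [28] apply that approximation to MF. Helmbold and Long [13] analyze the exact penalty in logistic regression and show that it differs from $\ell_1$ and $\ell_2$ regularization. Their features are fixed. In (3) both factors are free, so a lower bound must cover every possible encoding of the rows and columns.

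Rank and margin, the classical complexity measures of a sign matrix [23], are known to be far apart [6, 20, 12]. Lower bounds on margin complexity do not apply to (3), because dropout tolerates factors of enormous norm. The model we arrive at is closer to the postselected communication protocols discussed by Göös, Pitassi and Watson [11].

The closest result to Theorem 2 that we know is due to Bun and Juvekar [7]. They show that a conjunction of two integer halfspace matrices of dimension $\rho$ can have sign-rank $2^{\Omega(\rho)}$. Combined with the rational approximation technique of [5], this gives a $2^{\Omega(\sqrt\rho)}$ lower bound for representing *every* entry of those matrices with little cancellation. Theorem 2 instead concerns the average loss on random matrices, and it gives the sharp rate up to a logarithm.

Theorem 3 builds on the alternating-priority function of Beigel [4], used by Buhrman, Vereshchagin and de Wolf [6]. That construction, and the constant-depth constructions of Bun and Thaler [8], give margin bounds of the form $\exp(-(\log n)^a)$ with $a<1$. We need a polynomially small margin. We obtain it by combining a chain of dual witnesses, in the spirit of Thaler [26], with the Fourier spectrum of matrix singularity [25, 21].

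## 3 DROPOUT FOR LOGISTIC MATRIX FACTORIZATION

We first fix the size $d$ and examine one entry. Define $z^{ij}\in\mathbb R^d$ by $z^{ij}_k=Y_{ij}U_{ik}V_{jk}$, so that positive coordinates favor the correct sign. For $z\in\mathbb R^d$ put

$$\mu(z)=\sum_k z_k,\qquad f_N(z)=\mathbb E_{\mathbf r}\,\ell\Big(\tfrac1{\theta(d)}\sum_k r_kz_k\Big).$$

Then $\mathcal D_N(U,V)=\sum_{ij}P_{ij}f_N(z^{ij})$. We write $t_\pm=\max(\pm t,0)$, coordinatewise for vectors. The letters $c$ and $C$ denote positive absolute constants.

**Proposition 1.** *Let $\kappa=\min(d,\sqrt N)$. For every $z\in\mathbb R^d$, the numbers $\mu=\mu(z)$ and $f=f_N(z)$ satisfy*

$$\mu_-\le\ell(\mu)\le f,\tag{4}$$

$$\|z\|_1\le 7\kappa\,\mu+\frac{21N}{\kappa}f,\tag{5}$$

$$1+\|z_-\|_1\le 2e^Nf.\tag{6}$$

The main inequality is (5). If the loss of an entry is small, then $\|z\|_1/\mu=O(N)$. This ratio is the condition number of the sum $\sum_kz_k$ [14], so dropout forbids severe cancellation. The magnitudes themselves are barely constrained: (6) permits even the terms of the wrong sign to be exponentially large.

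## 4 VARIABLE SIZE FACTORS

We now show that these constraints describe dropout completely, up to polynomial factors. The first step is to bound the size.

**Proposition 2.** *If $U,V$ have size $d>N$, there are factors $U',V'$ of size $4N$ with $\mathcal D_{4N}(U',V')\le2\mathcal D_N(U,V)$.*

For a positive integer $s$, define

$$g_s(z)=\max_{\|\delta\|_\infty\le1/s}\ell\Big(\sum_k(1+\delta_k)z_k\Big)+e^{-s}\big(1+\|z_-\|_1\big).$$

The maximum equals $\ell(\mu(z)-\|z\|_1/s)$. It is the worst-case loss under the standard error model for a floating-point inner product with $O(\log s)$ significant bits [14]. The second term penalizes exponentially large terms of the wrong sign. Our deterministic problem is

$$\mathcal R_s^*=\inf_{d\le s,\;U,\;V}\ \sum_{i,j}P_{ij}\,g_s(z^{ij}).\tag{7}$$

**Theorem 1.** *For every $Y$ and $P$, and all positive integers $N$ and $s$,*

$$\mathcal R^*_{168N}\le8\,\mathcal D_N^*\qquad\text{and}\qquad\mathcal D^*_{6s^4}\le\mathcal R_s^*.$$

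The proof converts factors for either problem into factors for the other. The statement holds at every level of the loss, so it covers noisy data as well as separable data.

We can now compare dropout with the classical regularizers. Recall that the max-norm $\|A\|_{\max}$ is the minimum, over $A=UV^\top$, of the largest Euclidean row norm of $U$ times that of $V$.

**Proposition 3.** *For every $Y$, $P$ and $N$,*

$$\frac18\inf_{\operatorname{rank}A\le168N}\mathcal L(A)\ \le\ \mathcal D_N^*\ \le\ \inf_A\Big[\mathcal L(A)+\frac{\|A\|_{\max}^2}{2N}\Big].\tag{8}$$

The next two sections show that neither inequality can be reversed, even after a polynomial change of $N$.

## 5 CONNECTIONS WITH THE RANK

The natural test for a low-rank regularizer is a random low-rank matrix. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^\rho$, and set

$$Y_{ij}=\operatorname{sign}\langle x_i,y_j\rangle,\qquad P_{ij}=n^{-2}.\tag{9}$$

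**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $2\le\rho\le N\le\min\{e^{c\sqrt\rho},n^c\}$, then, with probability at least $1-1/n$, the data (9) satisfy*

$$\mathcal D_N^*\ \ge\ \frac{c}{\log N}\sqrt{\frac\rho N}.$$

*Moreover, $\mathbb E\,\mathcal D_N^*\le C\sqrt{\rho/N}$.*

The left side of (8) is zero for these data. The upper bound in Theorem 2 is attained by rescaling the generating factors. Hence no redundant or nonlinear encoding improves on those factors by more than a logarithm. For $\rho=\lceil\log^2n\rceil$, the law persists up to budgets polynomial in $n$.

The difficulty in the lower bound is that the magnitudes of the factors are unrestricted. We use an assignment problem to rescale the rows so that every column of a factor attains its maximum on many rows. Hypercontractivity then shows that each rank-one term is almost unbiased near the decision boundary. This forces cancellation, which (5) converts into loss.

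**Remark 1.** The rows of $U$ may be the last hidden layer of an arbitrary network, with $V$ a bias-free linear output layer for $n$ binary labels. The lower bound therefore holds for every architecture with dropout on that layer. Independent dropout in earlier layers is covered by conditioning on the earlier masks.

## 6 CONNECTIONS WITH THE NUCLEAR NORM

For an $n\times n$ sign matrix, the minimizer of $\|Y-A\|_F^2+\|A\|_\star^2/N$ satisfies

$$\|A\|_\star\le n\sqrt N,\tag{10}$$

by comparison with $A=0$. Logistic dropout can succeed on data for which every matrix obeying (10) fails.

**Theorem 3.** *For infinitely many $n$, there are $Y\in\{\pm1\}^{n\times n}$ and a budget $N=2^{O(\sqrt{\log n})}$ such that:*

*(i) for every distribution $P$, we have $\mathcal D_N^*\le n^{-3}$;*

*(ii) for some distribution $P$, every real matrix $A$ satisfies*

$$\mathcal L(A)\ge\log2-\frac{\|A\|_\star}{2\,n^{41/40}}.$$

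Under the distribution in (ii), every matrix obeying (10) has loss at least $\log2-o(1)$. The zero matrix has loss $\log 2$. Since $\|A\|_\star\le n\|A\|_{\max}$, the right side of (8) is also $\log2-o(1)$ for all budgets $n^{o(1)}$.

**Remark 2.** This additional expressive power is compatible with generalization. There are at most $(m+n)^{Ck(m+n)}$ sign patterns of matrices of rank at most $k$ [22]. Given $S$ independent entries drawn from $P$, apply Hoeffding's inequality with a union bound over these patterns and over $k$. The masked product has expected rank at most $N$, so averaging over masks gives the following. With probability $1-\delta$, for all factors, the sign error of the randomly masked predictor under $P$ is at most

$$\frac{\text{training objective}}{\log2}+C\sqrt{\frac{N(m+n)\log(m+n)+\log(1/\delta)}S}.$$

Thus near-minimizers of the dropout objective complete the matrices of Theorem 3 from $n^{1+o(1)}$ entries, with vanishing error, under any sampling distribution.

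## 7 CONCLUSIONS

With the logistic loss, dropout for MF penalizes cancellation within inner products. It is polynomially equivalent to the low-precision problem (7). It is much more restrictive than a rank constraint and much less restrictive than a nuclear norm or max-norm penalty. The identification of dropout with the nuclear norm therefore does not carry over from the squared loss.

Our results concern the objective, and they do not describe the path of stochastic gradient descent. Theorem 1 compares optimal values and converts solutions, but does not assert that the minimizers coincide. We leave open whether the logarithm in Theorem 2 is necessary, and whether a lower bound $N^{-O(1)}$ holds at constant rank.

# SUPPLEMENTARY MATERIAL

The loss $\ell$ is convex, decreasing and $1$-Lipschitz. It satisfies

$$t_-\le\ell(t)\le1+t_-,\qquad \ell(t)\ge\log2-t/2,\qquad \ell''\le1/4.\tag{11}$$

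## A PROOFS FOR SECTIONS 3 AND 4

**Proof of Proposition 1.** Write $\theta=\theta(d)$, $q=1-\theta$ and $S=\theta^{-1}\sum_kr_kz_k$. Jensen's inequality and (11) give (4). In particular $0\le\mu_+\le\mu+f$.

For (6), count only the masks that retain at most one column:

$$f\ge q^d\log2+\sum_k\theta q^{d-1}\frac{(z_k)_-}{\theta}\ge\frac{q^d}2\big(1+\|z_-\|_1\big).$$

Since $q^d=(1+N/d)^{-d}\ge e^{-N}$, this proves (6). For (5) we distinguish two cases.

*Case $d\ge\sqrt N$.* Let $S'$ be an independent copy of $S$. Then

$$\mathbb E|S-S'|\le2\,\mathbb E|S-\mu|=4\,\mathbb E(\mu-S)_+\le4(\mu_++\mathbb ES_-)\le4(\mu+2f).$$

The difference $S-S'$ has the law of $\theta^{-1}\sum_k\varepsilon_k\xi_kz_k$, where the $\varepsilon_k$ are uniform signs, the $\xi_k$ are $\mathrm{Bernoulli}(2\theta q)$, and all are independent. Apply Khintchine's inequality with constant $1/\sqrt2$, then Cauchy–Schwarz, then Jensen's inequality conditionally on $\xi_k=1$. With $0/0=0$, this gives

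$$\mathbb E|S-S'|\ge\frac1{\sqrt2\,\theta}\sum_k|z_k|\;\mathbb E\frac{\xi_k}{\sqrt{\sum_l\xi_l}}\ge\frac{\sqrt2\,q\,\|z\|_1}{\sqrt{1+2\theta qd}}.$$

We have $\theta d=Nq$ and $1/q=1+N/d\le2\sqrt N$. The last expression is therefore at least $\|z\|_1/\sqrt{3N}$. Hence $\|z\|_1\le7\sqrt N(\mu+2f)$, which implies (5).

*Case $d<\sqrt N$.* Now $\theta^d\ge e^{-d^2/N}\ge1/e$. The masks that drop exactly one column give $f\ge(q/e)\sum_k(z_k-\mu)_+$. Consequently

$$\|z\|_1=2\sum_k(z_k)_+-\mu\le\frac{2e}qf+2d(\mu+f)+f.$$

Using $1/q\le2N/d$, $\mu+f\ge0$ and $1\le d\le N/d$, we bound this by $7d\mu+21(N/d)f$. ∎

**Proof of Proposition 2.** Here $\theta<1/2$. Write $r_k=r_k'r_k''$ with independent $r_k'\sim\mathrm{Bernoulli}(2\theta)$ and $r_k''\sim\mathrm{Bernoulli}(1/2)$. Given $\mathbf r'$, keep the columns with $r'_k=1$ and divide the first factor by $2\theta$. The objective of these factors at retain probability $1/2$ is nonnegative and has mean $\mathcal D_N(U,V)$ over $\mathbf r'$.

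Their expected size is $2\theta d<2N$, so their size is at most $4N$ with probability at least $1/2$. Some outcome in this event has objective at most $2\mathcal D_N(U,V)$. Pad it with zero columns to size $4N$. At budget $4N$, rule (2) then gives retain probability $1/2$. ∎

**Proof of Theorem 1.** Take any factors. By Proposition 2, after at most doubling the objective, we may assume that they have budget $N'\in\{N,4N\}$ and size $d\le N'$. Put $s=168N\ge42N'$, and write $f=f_{N'}(z)$ at a given entry.

Since $1\le\kappa\le N'$ and $\mu+f\ge0$, inequality (5) gives $\|z\|_1\le21N'(\mu+2f)$. By (4), (6) and the Lipschitz property,

$$g_s(2z)\le\ell(\mu-2f)+4e^{N'-s}f\le4f.$$

Doubling the first factor and summing over the entries proves the first inequality.

For the second, take factors of size at most $s$ and pad them to size $s$. Repeat every column $T=6s^3$ times and divide the first factor by $T$. At budget $6s^4$ the retain probability is $1/2$. The signed prediction at an entry is $S=\sum_k(1+\eta_k)z_k$, where each $\eta_k$ is the mean of $T$ independent signs. By Hoeffding's inequality,

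$$\Pr\big(\|\eta\|_\infty>1/s\big)\le2se^{-3s}\le e^{-s}/2.$$

Outside this event, $\ell(S)$ is at most the first term of $g_s(z)$. On this event, $0\le1+\eta_k\le2$ gives $\ell(S)\le2(1+\|z_-\|_1)$. Hence $\mathbb E\,\ell(S)\le g_s(z)$. ∎

**Proof of Proposition 3.** The left inequality follows from Theorem 1 and $g_s(z)\ge\ell(\mu(z))$.

For the right one, let $A\ne0$ and $b=2\|A\|_{\max}$. By Grothendieck's inequality, $A/b$ is a convex combination of rank-one sign matrices [23]. So $A$ is a limit of factorizations in which every product $U_{ik}V_{jk}$ equals $\pm b/d$. For these, each prediction has variance $(d/N)\sum_kz_k^2=b^2/N$. Since $\ell''\le1/4$, we get $f_N(z)\le\ell(\mu)+b^2/(8N)$. ∎

## B PROOF OF THEOREM 2

Put $K=\lceil5\log N\rceil$. By choosing the constant $c$ in the theorem small, we may assume that $\rho$ is large, $K/\sqrt\rho$ is small, and $n\ge N^{25}$.

For the lower bound we normalize the $x_i$ and $y_j$, so that they are uniform on the sphere $\mathbb S^{\rho-1}$. A bar denotes the mean of a vector or function. For an $n\times n$ matrix $F$ we write $F[u,v]=n^{-2}\sum_{ij}F_{ij}u_iv_j$.

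### B.1 Rank-one matrices near the decision boundary

The first lemma adapts the method of Klartag and Regev [15].

**Lemma 1.** *For measurable $u,v:\mathbb S^{\rho-1}\to[0,1]$, let $\phi(t)=\mathbb E[u(x)v(y)\mid\langle x,y\rangle=t]$. If $|t|\le\rho^{-1/2}$, then*

$$\phi(t)\ge\tfrac34\bar u\bar v-e^{-K},\qquad|\phi(t)-\phi(-t)|\le40K|t|\,\bar u\bar v+2e^{-K}.$$

*Proof.* Since $0\le\phi\le\min(\bar u,\bar v)$, we may assume $\bar u,\bar v\ge e^{-K}$. Let $u_k,v_k$ be the projections onto spherical harmonics of degree $k$. The Funk–Hecke and Laplace formulas give

$$\phi(t)=\sum_{k\ge0}G_k(t)\langle u_k,v_k\rangle,\qquad G_k(t)=\mathbb E\,w^k,\qquad w=t+\mathrm i\sqrt{1-t^2}\,\xi,$$

where $\xi$ is a coordinate of a uniform point of $\mathbb S^{\rho-2}$. We have $|w|\le\min(1,|t|+|\xi|)$ and $\mathbb E|\xi|^k\le(Ck/\rho)^{k/2}$. Hence, for $k\ge1$ and $|t|\le\rho^{-1/2}$,

$$|G_k(t)|\le(Ck/\rho)^{k/2},\qquad|G_k'(t)|\le2k\,(Ck/\rho)^{(k-1)/2}.$$

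For $k>K$ we have $|G_k(t)|\le\mathbb E|w|^K\le e^{-K}$. By Cauchy–Schwarz, these degrees together contribute at most $e^{-K}$ in absolute value.

Beckner's inequality [3] states that a spherical harmonic $H$ of degree $k$ satisfies $\|H\|_q\le(q-1)^{k/2}\|H\|_2$ for $q\ge2$. For $1\le k\le K$, take $q=1+K/k$. Hölder's inequality gives $\|u_k\|_2^2\le\bar u^{1-1/q}\|u_k\|_q$, and $\bar u^{-1/q}\le e^k$. Therefore

$$\|u_k\|_2\le\bar u\,(e^2K/k)^{k/2},$$

and likewise for $v$.

With $\lambda=CK/\sqrt\rho\le1/5$, degree $k$ thus contributes at most $\lambda^k\bar u\bar v$ to $|\phi(t)-\bar u\bar v|$. It contributes at most $4e^2K|t|\lambda^{k-1}\bar u\bar v$ to $|\phi(t)-\phi(-t)|$. Summing the two geometric series proves the lemma. ∎

To pass to a finite matrix we use a sampling argument of the kind introduced in [1].

**Lemma 2.** *Let $|F(x,y)|\le2$ and $F_{ij}=F(x_i,y_j)$. For large $n$, with probability at least $1-e^{-\sqrt n}$,*

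$$\max_{u,v\in[0,1]^n}F[u,v]\le\sup_{0\le u,v\le1}\mathbb E\big[F(x,y)u(x)v(y)\big]+n^{-1/5}.$$

*Proof.* Put $q=\lceil\sqrt{n/\log n}\rceil$, and let $u,v\in\{0,1\}^n$ attain the maximum. Let $\sigma(x)=n^{-1}\sum_jv_jF(x,y_j)$, and let $\hat\sigma$ be its estimate from $q$ independent uniform indices. The function $u'=\mathbf 1\{\hat\sigma>0\}$ satisfies $u'\sigma\ge\sigma_+-|\sigma-\hat\sigma|$. So, for some choice of indices, replacing $u$ by $(u'(x_i))_i$ loses at most $2/\sqrt q$. Next replace $v$ in the same way.

The resulting pair of functions is specified by $2q$ indices and $2q$ bits, so there are at most $(2n)^{2q}$ specifications. Fix one and condition on the points that it names. The two functions are then fixed, and the conditional mean of their sample value exceeds the supremum by at most $8q/n$. Each remaining point affects that value by at most $4/n$. McDiarmid's inequality bounds the probability of a further excess $t$ by $e^{-nt^2/16}$.

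Take $t=C(\log n/n)^{1/4}$ and apply a union bound. The total error $4/\sqrt q+8q/n+t$ is at most $n^{-1/5}$. ∎

Call $h$ *admissible* if it is a power of two in $[1/N,\rho^{-1/2}]$. Define

$$W_{ij}=\mathbf 1\{|\langle x_i,y_j\rangle|\le h\},\qquad\omega=\mathbb E\,W_{ij}.$$

The density of $\langle x,y\rangle$ is of order $\sqrt\rho$ on $[-\rho^{-1/2},\rho^{-1/2}]$, so $\omega\ge ch\sqrt\rho\ge1/N$.

**Lemma 3.** *With probability at least $1-1/n$, for every admissible $h$ and all $u,v\in[0,1]^n$,*

$$W[u,v]\ge\tfrac34\omega\,\bar u\bar v-2N^{-5},\tag{12}$$

$$|(W\circ Y)[u,v]|\le20Kh\omega\,\bar u\bar v+2N^{-5},\tag{13}$$

$$|Y[u,v]|\le2/\sqrt\rho.\tag{14}$$

*Proof.* Integrating Lemma 1 over $|t|\le h$ gives the population versions of (12) and (13), with additive error $e^{-K}\le N^{-5}$.

The kernel $\operatorname{sign}\langle x,y\rangle$ annihilates constants and has Hilbert–Schmidt norm $1$. Every space of harmonics of positive degree has dimension at least $\rho$. So the operator norm of this kernel is at most $\rho^{-1/2}$.

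Now apply Lemma 2 to the $O(\log N)$ kernels $\frac34\omega-W$, $\pm WY-20Kh\omega$ and $\pm Y$. ∎

### B.2 Rescaling the factors

**Lemma 4.** *Let $U\in\mathbb R^{n\times d}$ have no zero entry, with $n\ge2d$. There is $a\in(0,1]^n$ with $\bar a\ge1/2$ such that, for every $k$, the maximum of $a_i|U_{ik}|$ over $i$ is attained on at least $n/(4d)$ rows.*

*Proof.* Put $J=\lfloor n/(2d)\rfloor\ge n/(4d)$. Maximize $\sum_{ik}\pi_{ik}\log|U_{ik}|$ subject to

$$\pi\ge0,\qquad\sum_i\pi_{ik}=J\ \text{ for all }k,\qquad\sum_k\pi_{ik}\le1\ \text{ for all }i.$$

This transportation problem has an integral optimum, which leaves at least half of the rows unassigned. Duality provides $\varphi_i\ge0$ and $\psi_k\in\mathbb R$ with $\log|U_{ik}|\le\varphi_i+\psi_k$. By complementary slackness, equality holds when $\pi_{ik}=1$, and $\varphi_i=0$ on unassigned rows. Take $a_i=e^{-\varphi_i}$. ∎

For very small $d$ we need a variant of Forster's scaling [10], which is an instance of Maronna's scatter equation [16].

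**Lemma 5.** *Let $n\ge4d$, and suppose that any $d$ of the vectors $p_1,\dots,p_n\in\mathbb R^d$ are independent. There are an invertible matrix $T$ and $a\in(0,1]^n$ with $\bar a\ge1/2$ such that the vectors $w_i=a_iTp_i$ satisfy $\|w_i\|_2\le1$ and $n^{-1}\sum_iw_iw_i^\top=I/(2d)$.*

*Proof.* Let $H(t)=t^2/2$ for $t\le1$ and $H(t)=1/2+\log t$ for $t>1$. Consider

$$\Phi(T)=\frac1{2d}\log|\det T|-\frac1n\sum_iH(\|Tp_i\|_2).$$

By general position and compactness, there is $\eta>0$ such that every $T$ satisfies $\|Tp_i\|_2\ge\eta\|T\|$ for at least $3n/4$ indices. Hence $\Phi\to-\infty$ as $\|T\|\to\infty$. The same holds as $\det T\to0$, so $\Phi$ has a maximizer.

Put $a_i=\min(1,1/\|Tp_i\|_2)$. Stationarity under $T\mapsto(I+E)T$ is the stated matrix identity. Taking traces shows that the mean of $\|w_i\|_2^2$ is $1/2$. Since $a_i<1$ implies $\|w_i\|_2=1$, at least half of the $a_i$ equal $1$. ∎

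### B.3 The lower bound

Assume the event of Lemma 3. By Proposition 2, it suffices to bound $\Lambda=\mathcal D_{N'}(U,V)$ from below when $N'\in\{N,4N\}$ and $d\le N'$. By continuity, we may assume that the factors have no zero entry and that the rows of $U$ are in general position.

**Case 1: $d\le\sqrt\rho/128$.** Apply Lemma 5 to the rows of $U$, and let $A=UV^\top$. Then $a_iA_{ij}=\langle w_i,q_j\rangle$ for suitable vectors $q_j$, and

$$\frac1n\sum_i|\langle w_i,q_j\rangle|\ge\frac{\|q_j\|_2}{2d}.$$

Splitting into positive and negative parts extends (14) to $u,v\in[-1,1]^n$, with bound $8/\sqrt\rho$. Grothendieck's inequality, with constant $2$, then shows that $\|n^{-1}\sum_iY_{ij}w_i\|_2$ has mean at most $16/\sqrt\rho$ over $j$. So it is at most $32/\sqrt\rho$ for at least half of the indices $j$.

Averaging the two lower bounds on $\ell$ in (11) gives $\ell(t)\ge\frac12\log2+|t|/4-t/2$. For each of those indices, therefore,

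$$\frac1n\sum_ia_i\,\ell(Y_{ij}A_{ij})\ge\frac{\log2}4+\|q_j\|_2\Big(\frac1{8d}-\frac{16}{\sqrt\rho}\Big)\ge\frac{\log2}4.$$

By (4), $\Lambda\ge(\log2)/8$. This suffices because $N\ge\rho$.

**Case 2: $d>\sqrt\rho/128$.** Apply Lemma 4 to $U$ and $V$, obtaining weights $a$ and $b$. Put

$$M=\sum_k\Big(\frac1n\sum_ia_i|U_{ik}|\Big)\Big(\frac1n\sum_jb_j|V_{jk}|\Big).$$

For admissible $h$, write $\langle F\rangle=n^{-2}\sum_{ij}W_{ij}a_ib_jF_{ij}$. We claim that

$$\langle1\rangle\ge\omega/8,\qquad\langle\|z\|_1\rangle\ge\omega M/2,\qquad\langle\mu(z)\rangle\le21Kh\omega M.\tag{15}$$

The first inequality follows from (12) applied to $a$ and $b$.

For the others, fix $k$ and divide the vectors $(a_iU_{ik})_i$ and $(b_jV_{jk})_j$ by their sup-norms. By Lemma 4, their absolute values have means $\bar u,\bar v\ge1/(16N)$. Apply (12) to the absolute values, and apply (13) to the four pairs of positive and negative parts. Since $h\omega\bar u\bar v\ge N^{-4}/256$, the additive errors are absorbed. We obtain the bounds $\omega\bar u\bar v/2$ and $21Kh\omega\bar u\bar v$. Undoing the normalization and summing over $k$ proves (15).

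All weights $W_{ij}a_ib_j$ lie in $[0,1]$, so $\langle f_{N'}(z)\rangle\le\Lambda$. Let $\kappa=\min(d,\sqrt{N'})$, which lies between $\sqrt\rho/128$ and $2\sqrt N$.

Suppose first that $M\ge\sqrt N$. Let $h$ be the largest power of two not exceeding $1/(600K\kappa)$. It is admissible. By (5) and (15),

$$\frac{\omega M}2\le147\kappa Kh\,\omega M+\frac{21N'}\kappa\Lambda\le\frac{\omega M}4+\frac{21N'}\kappa\Lambda.$$

Since $\omega\kappa\ge c\sqrt\rho/K$, it follows that $\Lambda\ge c\sqrt\rho/(K\sqrt N)$.

Suppose instead that $M<\sqrt N$. Let $h$ be the largest power of two not exceeding $1/(600K\sqrt N)$. It is also admissible. By (4), (11) and (15),

$$\Lambda\ge\big\langle\log2-\mu(z)/2\big\rangle\ge\omega\Big(\frac{\log2}8-\frac{21}{1200}\Big)\ge\frac{c\sqrt\rho}{K\sqrt N}.$$

This proves the lower bound.

### B.4 The upper bound

Return to Gaussian $x_i,y_j$, and put $\tau=\sqrt{N/\rho}$. Use $d=\rho$, with rows $\tau x_i/\|x_i\|_2$ in $U$ and rows $y_j$ in $V$.

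Fix an entry, and condition on $\hat x=x_i/\|x_i\|_2$ and on the mask. Put

$$e=\hat x\circ(\mathbf r/\theta-\mathbf 1),\qquad g=\langle\hat x,y_j\rangle,\qquad\Delta=\langle e,y_j\rangle.$$

The signed prediction is at least $\tau(|g|-|\Delta|)$. Its loss is therefore at most

$$\ell(\tau|g|/2)+\tau\big(|\Delta|-|g|/2\big)_+.$$

The first term has mean at most $C/\tau$, because $g$ has bounded density.

For the second, write $\Delta=e_1g+e_2g'$, where $g'$ is an independent standard Gaussian and $e_1^2+e_2^2=\|e\|_2^2$. If $\|e\|_2\le1/4$, the positive part is at most $(\|e\|_2|g'|-|g|/4)_+$, whose mean is at most $C\|e\|_2^2$. Otherwise its mean is at most $\mathbb E|\Delta|\le4\|e\|_2^2$.

Finally, $\mathbb E\|e\|_2^2=(1-\theta)/\theta=\rho/N$. The expected objective is thus at most $C/\tau+C\tau\rho/N=2C\sqrt{\rho/N}$. ∎

## C PROOF OF THEOREM 3

Fix $t\ge3$, and put $Q=17$, $L=t(t-1)/2$ and $n=2^{80L}$. Let $\mathcal G$ be the additive group of $L$-tuples of $t\times t$ matrices over $\mathbb F_Q$. For $x,y\in\mathcal G$, let $l^*$ be the largest $l$ for which $x_l-y_l$ is singular, with $l^*=0$ if there is none. Define

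$$Y(x-y)=(-1)^{l^*}.$$

Our matrix will be $Y_{ij}=Y(x^i-y^j)$, for points $x^1,\dots,x^n,y^1,\dots,y^n$ chosen in Section C.3.

### C.1 Dropout fits every such matrix

Put $R=Q^{2t}$ and $\Gamma=4R$. Use the constant rank-one term $1$ at level $0$. For each level $1\le l\le L$ and all $v,w\in\mathbb F_Q^t$ with $v\ne0$, use the rank-one term

$$(-\Gamma)^l\,\mathbf 1\{x_lv=w\}\,\mathbf 1\{y_lv=w\}.$$

There are at most $s=2LR$ terms in total. A level $l\ge1$ has a nonzero term exactly when $x_l-y_l$ is singular.

At any entry, the terms of level $l^*$ have the correct sign and total magnitude at least $\Gamma^{l^*}$. The other terms have total magnitude at most $R\sum_{l<l^*}\Gamma^l\le\Gamma^{l^*}/2$. Therefore

$$\mu(z)\ge1/2,\qquad\|z\|_1\le3\mu(z),\qquad\|z_-\|_1\le\Gamma^L.$$

Multiply one factor by $4s$. Using $\ell(s)\le e^{-s}$ and $R\ge17^6$, we get

$$g_s(4sz)\le e^{-s}\big(2+4s\Gamma^L\big)\le e^{-LR}\le n^{-3}$$

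at every entry. Theorem 1 now gives part (i), with $N=6s^4=2^{O(t)}=2^{O(\sqrt{\log n})}$.

### C.2 A weighting with small spectral norm

For a function $F$ on a finite abelian group, let $\|F\|_{\rm op}$ be the norm of the kernel $F(x-y)$ on $L^2$ of the uniform probability measure. It equals the largest modulus of a Fourier coefficient of $F$. It is at most $\mathbb E|F|$, and it is multiplicative over products of functions of disjoint blocks of variables.

For a $t\times t$ matrix $X$ whose kernel has dimension $j$, define

$$\phi(X)=\prod_{i=1}^j(1-Q^i).$$

Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. We use the known identity [25, 21]

$$\sum_{B\text{ invertible}}\chi(\operatorname{tr}BX)=(-1)^tQ^L\phi(X).\tag{16}$$

Here is a short derivation. Möbius inversion over subspaces gives

$$\mathbf 1\{\ker B=0\}=\sum_{E\subseteq\ker B}(-1)^{\dim E}Q^{\binom{\dim E}2}.$$

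If $E$ has codimension $k$, the sum of $\chi(\operatorname{tr}BX)$ over all $B$ vanishing on $E$ equals $Q^{tk}$ when $\operatorname{im}X\subseteq E$, and zero otherwise. So the left side of (16) equals

$$\sum_k{j\brack k}_Q(-1)^{t-k}Q^{\binom{t-k}2+tk}=(-1)^tQ^L\sum_k{j\brack k}_Q(-1)^kQ^{k(k+1)/2}.$$

The $Q$-binomial theorem identifies the last sum with $\phi(X)$.

By (16), $\|\phi\|_{\rm op}=Q^{-L}$. Split $\phi=\alpha-\beta+\gamma$ into nonnegative parts supported on $j=0$, on odd $j$, and on even $j\ge2$, respectively.

A uniform matrix has kernel dimension $j$ with probability at most ${t\brack j}_QQ^{-tj}$. This event therefore contributes at most $Q^{-j(j-1)/2}$ to $\mathbb E|\phi|$. On it we have $|\phi|\le Q^{j(j+1)/2}$, so it contributes at most $Q^{(5j-3j^2)/8}$ to $\mathbb E|\phi|^{5/4}$. Also $\mathbb E\alpha=\prod_{i=1}^t(1-Q^{-i})$. For $Q=17$ these facts give

$$\mathbb E\alpha\ge\tfrac{15}{16},\qquad\mathbb E\gamma\le\tfrac1{16},\qquad\mathbb E\gamma^{5/4}\le1,\qquad\mathbb E\beta^{5/4}\le3.\tag{17}$$

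Let a subscript $l$ denote evaluation on the $l$-th block of $\mathcal G$. Define

$$Z_l=\prod_{k\le l}\gamma_k\prod_{k>l}\alpha_k,\qquad B_l=\beta_l\prod_{k<l}\gamma_k\prod_{k>l}\alpha_k,\qquad\Psi_l=\phi_l\prod_{k<l}\gamma_k\prod_{k>l}\alpha_k.$$

Then $\Psi_l=Z_{l-1}-B_l+Z_l$. Our weighting is $W=Z_0+\sum_{l=1}^LB_l$.

We have $Y=1$ on the support of $Z_0$, and $Y=(-1)^l$ on the support of $B_l$. The sum telescopes:

$$WY=Z_0+\sum_{l=1}^L(-1)^lB_l=(-1)^LZ_L-\sum_{l=1}^L(-1)^l\Psi_l.$$

By (17), $\|Z_L\|_{\rm op}\le16^{-L}$ and $\|\Psi_l\|_{\rm op}\le17^{-L}$. Hence

$$\|WY\|_{\rm op}\le(L+1)16^{-L}.\tag{18}$$

### C.3 Reducing the dimension

The group $\mathcal G$ has size $2^{\Theta(L^2)}$, so (18) is not yet polynomially small in the dimension. The fractional moments in (17) allow us to truncate $W$ and pass to a much smaller matrix.

The summands of $W$ have disjoint supports, so $\mathbb EW^{5/4}\le3L+1$. Put $b=2^{16L}$ and $F=Y\min(W,b)$. Then

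$$\mathbb E|WY-F|\le b^{-1/4}\,\mathbb EW^{5/4}\le(3L+1)16^{-L}.$$

Together with (18) and $|F|\ge Z_0$, this gives

$$\|F\|_{\rm op}\le(4L+2)16^{-L},\qquad\mathbb E|F|\ge(15/16)^L.$$

Draw the points $x^i,y^j$ independently and uniformly from $\mathcal G$, and let $\hat F_{ij}=F(x^i-y^j)$.

The squared operator norm of a kernel equals the norm of the second-moment operator of its rows. Suppose that the kernel is bounded by $b$, and replace the row distribution by $n$ independent samples. By a variance computation, that operator changes by at most $b^2/\sqrt n$ in expected Hilbert–Schmidt norm. Applying this first to the rows and then to the columns, we find that the spectral norm of $\hat F$ satisfies

$$\mathbb E\frac{\|\hat F\|^2}{n^2}\le\|F\|_{\rm op}^2+\frac{2b^2}{\sqrt n}\le\big((4L+3)16^{-L}\big)^2.$$

Since $L\ge3$, it follows that

$$\mathbb E\Big[\frac1{n^2}\sum_{i,j}|\hat F_{ij}|-\frac{4^L}n\|\hat F\|\Big]\ge16^{-L}\big(15^L-(4L+3)4^L\big)>0.$$

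Fix a sample for which the bracket is positive, and let $P_{ij}$ be proportional to $|\hat F_{ij}|$. Then $P\circ Y$ is proportional to $\hat F$, and

$$\|P\circ Y\|\le\frac{4^{-L}}n=n^{-41/40}.$$

Finally, (11) and the duality between the spectral and nuclear norms give, for every $A$,

$$\mathcal L(A)\ge\log2-\tfrac12\langle P\circ Y,A\rangle\ge\log2-\frac{\|A\|_\star}{2\,n^{41/40}}.$$

This proves part (ii). ∎
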